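# The Critical Width of Over-parameterized PAC-Bayesian Learning Depends on the Prior Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian learning trains a probabilistic neural network on its expected loss plus a KL penalty. Huang et al. (2022) describe the outcome, for a two-layer ReLU network with fixed variances, as kernel ridge regression once the width is a large enough polynomial in the sample size $n$. We determine the best possible exponent in every fixed input dimension. It is an explicit function $\beta$ of the ratio between the prior standard deviation and the initialization scale, and it takes every value in $(1,7/4)$. At width $n^a$ with $a>\beta$, gradient flow reaches kernel ridge regression up to a polynomially small error, for every data set and with no eigenvalue assumption. No smaller exponent suffices, because about one neuron in $n$ can then escape from the tail of the initialization and learn a signal that the kernel misses. Global optimality has a different exponent, namely $2$. For $\beta<a<2$ we exhibit data on which gradient flow predicts almost zero while every global minimizer fits the labels.

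## 1 Introduction

Minimizing a PAC-Bayesian bound over Gaussian weight distributions yields neural networks with non-vacuous risk certificates (Dziugaite & Roy, 2017; Pérez-Ortiz et al., 2021). The objective is non-convex, so it is not obvious what training returns. Huang et al. (2022) study this question for a two-layer ReLU network of width $m$. The means are initialized at scale $\hat\sigma$, and the prior is a Gaussian of standard deviation $\sigma_0$ around them.

Their Theorem 4.10 keeps the variances fixed and identifies the trained mean output with kernel ridge regression. It requires a width polynomial in $n$, the inverse accuracy and $1/\lambda_0$, where $\lambda_0$ is the least eigenvalue of the kernel matrix. The convergence theorem behind it asks for $m=\Omega(n^6/\lambda_0^4)$. This leaves two questions.

**Q1:** What is the smallest width at which PAC-Bayesian learning is guaranteed to be kernel ridge regression?

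**Q2:** Once it is kernel ridge regression, has it minimized the PAC-Bayesian objective?

The general theory of lazy training suggests that the answer to Q1 is $n^2$. A smooth model follows its linearization up to time $T$ when $m\gg T^2$, and this is tight among smooth models (Boix-Adserà & Littwin, 2023). The KL penalty acts on the time scale $T\asymp n$.

We show that the answer is instead $n^{\beta+o(1)}$, where

$$
\beta=2-\max_{0\le p\le1}\{p-q(p)\},\qquad q(p)=\frac{\cosh(Jp)-1}{\cosh J-1},\qquad \cosh J=1+\frac{\sigma_0^2}{\hat\sigma^2}. \tag{1}
$$

| $\sigma_0/\hat\sigma$ | $\to0$ | $1$ | $3$ | $10$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\beta$ | $7/4$ | $1.72$ | $1.63$ | $1.49$ | $1.33$ | $1$ |

Our contributions are the following.

- **Upper bound.** Width $n^{a}$ with any $a>\beta$ suffices, for arbitrary inputs on the sphere and arbitrary labels of bounded mean square. The bound does not involve $\lambda_0$.
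- **Matching lower bound.** No condition of the form $m\ge n^a\,\mathrm{poly}(1/\mathcal E)$ with $a<\beta$ guarantees accuracy $\mathcal E$. The example is a single cosine on a circle.
- **A second threshold.** The answer to Q2 is no in general. Gradient flow finds the global minimum when $a>2$, and can miss it by a constant for every $a\in(\beta,2)$.
- **Technique.** Both bounds rest on a sharp estimate of the force that a residual can exert on a neuron far out in the Gaussian tail. The upper bound allows some neurons to leave the lazy regime. The lower bound follows those neurons through the nonlinear dynamics.

## 2 Related Work

**PAC-Bayesian Learning.** Besides Huang et al. (2022), the closest work is Clerico & Guedj (2023). Building on Clerico et al. (2023), they derive regularized kernel dynamics for shallow stochastic networks at infinite width. The smoothed activation that we use appears there, as does the observation that the output variance stays constant during training. Coker et al. (2022) show that for priors centred at zero and odd activations, the optimal mean-field posterior ignores the data as the width grows. In our example the optimum fits the data and gradient flow fails to find it.

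**Neural Tangent Kernel.** The kernel regime was developed by Jacot et al. (2018), Du et al. (2019), Arora et al. (2019) and Chizat et al. (2019). We use their continuation argument, in which small movement and a stable kernel imply each other. Hu et al. (2020) and Calvo-Ordoñez et al. (2025) connect a penalty on the distance from initialization to ridge regression.

Boix-Adserà & Littwin (2023) prove the linearization error $O(T/\sqrt m)$, with a matching example that is a one-parameter quadratic model. Nguyen & Mücke (2023) prove risk bounds under a source condition of order $r$. Their widths are $T^{2r}$ for $r\ge1/2$ and $T^{3-4r}$ for $r<1/2$, up to logarithms. Subquadratic widths are known for interpolation under assumptions on the data (Song et al., 2021). We are not aware of an earlier width threshold that varies continuously with a constant hyperparameter.

**Leverage Scores.** Measuring kernel errors relative to the regularized kernel is standard for random features (Bach, 2017). Avron et al. (2017) showed that rare, large frequencies have high leverage for the Gaussian kernel. Lemma 4.2 is an estimate of this kind. Those works keep the features fixed, whereas our threshold comes from their motion.

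## 3 Preliminary

### 3.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm of weights. On $\mathbb R^n$ we use $\langle h,h'\rangle=\frac1n\sum_i h_ih_i'$ and its norm $\|\cdot\|$. Inside these, a function stands for its vector of values on the training inputs.

The data satisfy $x_i\in\mathbb R^d$, $|x_i|=1$ and $\|y\|\le B$. The quantities $d\ge2$ and $B,\sigma_0,\hat\sigma,\lambda>0$ are fixed, and $n$ is large. Positive constants $c,C$ depend only on these quantities and on fixed exponents, and may change between lines.

We write $A\lesssim A'$ for $A\le(\log n)^CA'$. *With high probability* means with probability $1-o(1)$, uniformly over the permitted data and widths.

### 3.2 Probabilistic Neural Network

With $\phi(s)=\max(s,0)$, the network is

$$
f_W(x)=\frac1{\sqrt m}\sum_{r=1}^m v_r\,\phi(w_r^\top x),\qquad w_r=\mu_r+\sigma_0\epsilon_r,\qquad \epsilon_r\sim\mathcal N(0,I_d).
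$$

The signs $v_r$ are uniform and are not trained. The means start at $\mu_r(0)\sim\mathcal N(0,\hat\sigma^2I_d)$. All these variables are independent of each other and of the data. Let $Q_\mu$ be the law of $W$ given $\mu$. The prior is $Q_{\mu(0)}$.

### 3.3 PAC-Bayesian Learning

We run the gradient flow $\dot\mu=-\nabla\mathcal B(\mu)$ on

$$
\mathcal B(\mu)=\tfrac12\,\mathbb E_{W\sim Q_\mu}\|f_W-y\|^2+\frac\lambda n\,\mathrm{KL}(Q_\mu\,\|\,Q_{\mu(0)}).
$$

The variances stay at $\sigma_0^2$, as in Theorem 4.10 of Huang et al. (2022). We write $f(\mu)=\mathbb E_{Q_\mu}f_W$ for the mean output and $f_t=f(\mu(t))$. The flow always converges (Lemma A.1), so $f_\infty$ is well defined.

### 3.4 Neural Tangent Kernel

Put $\rho=\hat\sigma^2/(\hat\sigma^2+\sigma_0^2)$. The limiting tangent kernel of the mean output, and its ridge regression, are

$$
\bar\Theta(x,x')=x^\top x'\,\frac{\pi-\arccos(\rho\,x^\top x')}{2\pi},\qquad
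f_{\rm krr}(x)=\bar\Theta(x,X)\Big(\bar\Theta(X,X)+\frac{\lambda}{\sigma_0^2}I\Big)^{-1}y .
$$

The factor $\rho$ appears because the two gradients involve independent draws of the weight noise. Huang et al. state their formula with the kernel $\Theta^\infty$ obtained by setting $\rho=1$. Corollary 4.7 shows that the factor is needed.

**Normalization.** Dividing weights and labels by $\sigma_0$, and $\mathcal B$ by $\sigma_0^2$, preserves the flow and makes the noise standard. All lemmas and proofs use these units. Set

$$
\kappa=\frac{\lambda}{n\sigma_0^2},\qquad L=\log\frac1\kappa,\qquad b=\frac{\sigma_0^2}{2\hat\sigma^2}=\frac{\cosh J-1}2 .
$$

An initial mean $w$ then has density proportional to $e^{-b|w|^2}$.

Let $\psi(s)=\mathbb E\,\phi(s+\epsilon)$ for a standard normal $\epsilon$. Its derivative is the normal distribution function $\Phi$. For $h\in\mathbb R^n$ define

$$
g_h(w)=\frac1n\sum_i h_i\,\psi(w^\top x_i),\qquad\text{so that}\quad |\nabla g_h|,\ |\nabla^2g_h|\le\|h\|.
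$$

The Jacobian $D$ of $\mu\mapsto f(\mu)\in\mathbb R^n$ satisfies $(D^*h)_r=m^{-1/2}v_r\nabla g_h(\mu_r)$. Its restriction $D_I$ to a set $I$ of neurons has operator norm at most $\sqrt{|I|/m}$.

The matrix $K=\bar\Theta(X,X)/n$ satisfies $\langle h,Kh\rangle=\mathbb E_w|\nabla g_h(w)|^2$, so its spectrum lies in $[0,1]$. For $\gamma>0$ we use the pair of dual norms

$$
\|h\|_\gamma^2=\langle h,(K+\gamma)h\rangle,\qquad \|h\|_{\gamma,*}^2=\langle h,(K+\gamma)^{-1}h\rangle .
$$

## 4 Theoretical Results

The function $p-q(p)$ is strictly concave and vanishes at $0$ and $1$. Let $p_*\in(0,1)$ be its maximizer and $q_*=q(p_*)$, so that $\beta=2-p_*+q_*$.

For $0<p<1$, the value $q(p)=\sinh^2(Jp/2)/\sinh^2(J/2)$ decreases strictly from $p^2$ to $0$ as $J$ grows. Hence $\beta$ decreases continuously from $7/4$ to $1$.

### 4.1 Training above the critical width

**Theorem 4.1 (Upper bound).** *Fix $a>\beta$. There is $c>0$ such that for every data set and every $m\ge n^a$, with high probability,*

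$$
\|f_\infty-f_{\rm krr}\|\le n^{-c}.
$$

*If the inputs are i.i.d. from any distribution $P$ on the sphere, then with high probability also*

$$
P\{x:|f_\infty(x)-f_{\rm krr}(x)|>n^{-c}\}\le n^{-c}.
$$

The proof has three parts: the force on one neuron, the kernel during training, and the change of the weights. Full proofs are in the Appendix.

Define the *level* of a weight $w$ by $u(w)=b|w|^2/L$. Roughly a fraction $\kappa^u$ of the neurons start above level $u$.

**Lemma 4.2 (Force at a given level).** *Fix $p_0>0$ and $U<\infty$. For all $h\in\mathbb R^n$, $\gamma\in[\kappa,1]$, $p\in[p_0,1]$, $j\in\{0,1,2\}$ and $u(w)\le U$,*

$$
|\nabla^jg_h(w)|^2\lesssim\gamma^{p-1}\,\kappa^{-u(w)q(p)}\,\|h\|_\gamma^2 .
$$

The kernel controls the frequency-$k$ part of a residual only with weight $e^{-Jk}$. A neuron of large norm is smoothed less by the noise, so it can feel frequencies that the kernel barely controls. The lemma quantifies this gain.

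Let $I(u)$ be the set of neurons whose initial level is at most $u$. Call $u\in(0,2)$ *admissible* if $u(1-q_*)>1-p_*$. Since $p_*>q_*$, every $u$ near $1$ is admissible.

**Lemma 4.3 (Kernel during training).** *Let $m\ge n^a$ with $a>1$, let $u$ be admissible, and put $I=I(u)$. With high probability the following hold.*

1. *We have $m-|I|\lesssim m\kappa^u$, $\ \frac1m\sum_{r\in I}\kappa^{-u(\mu_r(0))}\lesssim1$ and $\|f_0\|_{\kappa,*}\lesssim1$.*
2. *Suppose that in both $\mu$ and $\mu'$, every neuron of $I$ is within $\Delta\le1/L$ of its initial position. Then for all $h$,*

$$
\big\|\big(D_I(\mu)D_I(\mu')^*-K\big)h\big\|_{\kappa,*}\lesssim(\Delta+\kappa^c)\,\|h\|_\kappa .
$$

**Lemma 4.4 (Change of weights).** *Let $u$ be admissible and $m\ge n^a$ with $a>\beta+(u-1)q_*$. With high probability, $|\mu_r(t)-\mu_r(0)|\le\kappa^c$ for all $r\in I(u)$ and all $t\ge0$.*

These lemmas explain the exponent. A set containing a fraction much smaller than $\kappa$ of the neurons changes the kernel by less than the ridge, wherever those neurons go. So only the neurons up to level $1$ must stay in place, and they move by at most about $\sqrt{n^\beta/m}$.

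### 4.2 Training below the critical width

For $\eta\in(0,1)$, let $\ell$ be the least integer with $\ell\equiv2\pmod 4$ and $\ell\ge(1+\eta)L/J$. The data set $S_{n,\eta}$ is

$$
x_i=(\cos\vartheta_i,\sin\vartheta_i,0,\dots,0),\qquad y_i=\sigma_0\cos(\ell\vartheta_i),\qquad \vartheta_i=2\pi i/n .
$$

It does not depend on the draw of the initialization. For odd $n$ no two inputs are parallel, so the assumption $\lambda_0>0$ holds (Du et al., 2019).

**Theorem 4.5 (Lower bound).** *There is $\varepsilon_0>0$ with the following property. For every $a\in(\beta-\varepsilon_0,\beta)$ there are $\eta,c>0$ such that, on $S_{n,\eta}$ with $m=\lceil n^a\rceil$, with high probability,*

$$
\|f_{\rm krr}\|\le n^{-c}\qquad\text{and}\qquad\|f_\infty\|\ge\frac{c}{\log^4n}.
$$

Consequently, no condition $m\ge n^{a'}\mathcal E^{-C}$ with $a'<\beta$ guarantees $\|f_\infty-f_{\rm krr}\|\le\mathcal E$. To see this, apply the theorem with $a>a'$ and $\mathcal E=\log^{-5}n$.

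The proof first shows that neurons just below level $1$ escape to large norm while the output is still almost zero. They outnumber the fraction $\kappa$ that the ridge can neutralize, so they go on to lower the objective. The objective never increases, so this gain survives in the limit.

### 4.3 Optimization analysis

**Theorem 4.6 (Global optimality).**

1. *If $m\ge n^a$ with $a>2$, then for every data set, with high probability, $\mu(\infty)$ is the unique global minimizer of $\mathcal B$.*
2. *Let $\beta<a<2$, $m=\lceil n^a\rceil$ and $\eta\in(0,1)$. On $S_{n,\eta}$, with high probability, $\|f_\infty\|\le n^{-c}$, whereas every global minimizer $\mu^\star$ has $\|f(\mu^\star)-y\|\le n^{-c}$. Moreover,*

$$
\mathcal B(\mu(\infty))-\min\mathcal B\ge\sigma_0^2/4-o(1).
$$

The same example separates the two kernels of Section 3.4.

**Corollary 4.7.** *On $S_{n,\eta}$, ridge regression with $\Theta^\infty$ returns $(1-o(1))y$ on the training inputs. For every $m\ge n^a$ with $a>\beta$, the trained network has $\|f_\infty\|\le n^{-c}$ with high probability.*

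Thus, for gradient flow on the expected loss, the formula of Huang et al. must be read with $\bar\Theta$ in place of $\Theta^\infty$, however large the width is.

## 5 Discussion

The width requirement for PAC-Bayesian learning to be kernel ridge regression can be lowered to $n^{\beta+o(1)}$, and no further. The exponent is set by the Gaussian tail of the initialization and by the smoothing that the weight noise provides. Between $n^\beta$ and $n^2$, the kernel description is accurate even though the objective need not be minimized.

The dimension is fixed throughout, and the logarithmic factors depend on it. Theorem 4.5 covers an interval of exponents just below $\beta$ and gives an inverse polylogarithmic error. This determines the threshold, but we have not proved a constant error there. We leave open the critical exponent for trained variances, sampled gradients and deeper networks.

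## A Preliminary Lemmas

Write $z=y-f$ and $\delta=\mu-\mu(0)$. In normalized units,

$$
\mathcal B=\tfrac12\|z\|^2+V(\mu)+\tfrac\kappa2|\delta|^2,\qquad V(\mu)=\frac1{2mn}\sum_{r,i}\nu(\mu_r^\top x_i),
$$

where $\nu(s)=\operatorname{Var}\phi(s+\epsilon)\in[0,1]$. Both $\nu'=2\psi(1-\Phi)$ and $\nu''$ are bounded. Hence $|\nabla_rV|\le C/m$ and $|\nabla V|\le C/\sqrt m$, and the Hessian of $V$ has operator norm at most $C/m$. Put $V_0=V(\mu(0))$.

Integrating the flow gives

$$
\delta_r(t)=\int_0^te^{-\kappa(t-s)}\Big(\frac{v_r}{\sqrt m}\nabla g_{z_s}(\mu_r(s))-\nabla_rV\Big)ds. \tag{2}
$$

Since $\kappa^{-u(w)}=e^{b|w|^2}$, an initial weight $w$ satisfies, for fixed $u$,

$$
\mathbb P(u(w)>u)\lesssim\kappa^u,\qquad \mathbb E\big[\kappa^{-u(w)};\,u(w)\le2\big]\lesssim1. \tag{3}
$$

By Markov's inequality, a nonnegative variable is at most $L$ times its mean with high probability. We use this without further comment.

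**Lemma A.1 (Energy bounds).** *The flow converges to a critical point. With high probability, $\int_0^\infty|\dot\mu|^2dt\lesssim1$ and, for all $t$ and $r$,*

$$
\|z_t\|\lesssim1,\qquad|\delta(t)|^2\lesssim\min(t,1/\kappa),\qquad|\delta_r(t)|\lesssim \frac t{\sqrt m},\qquad|V(\mu(t))-V_0|\lesssim\frac1{\sqrt{m\kappa}}.
$$

*Proof.* The objective is real analytic and coercive. A bounded gradient trajectory of a real analytic function converges to a critical point (Łojasiewicz, 1984).

Independence of the signs gives $\mathbb E\|f_0\|^2\le C$, so $\mathcal B(\mu(0))\lesssim1$ with high probability. The bounds follow from $\frac d{dt}\mathcal B=-|\dot\mu|^2$, Cauchy–Schwarz, (2) and the bound on $\nabla V$. ∎

For $k\ge2$ and $R>0$ define

$$
M_k(R)=\mathbb E\Big(1-\frac{\chi^2_{k-1}}{R^2}\Big)_+^{(k+d-1)/2},\qquad 
\mathcal I_k(R)=\max_{\theta\ge0}\Big\{k\theta-\frac{R^2}2(\cosh\theta-1)\Big\}.
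$$

The function $M_k$ is increasing.

**Lemma A.2 (Smoothing a harmonic).**

1. *If $Z$ is a homogeneous harmonic polynomial of degree $k\ge2$ and $\epsilon\sim\mathcal N(0,I_d)$, then*

$$
\mathbb E\big[|w+\epsilon|^{1-k}Z(w+\epsilon)\big]=Z(w)B_k(|w|),\qquad B_k(R)=R^{1-k}M_k(R).
$$

   *Moreover, $B_k$ is a positive mixture of the functions $e^{-sR^2/2}$ with $s\in[0,1]$.*

2. *We have $M_k(R)^2\le(1+2k/R^2)\,e^{-\mathcal I_k(R)}$.*
3. *If $R^2/k$ lies in a fixed compact subset of $(0,\infty)$, then $M_k(R)^2\ge ck^{-1}e^{-\mathcal I_k(R)}$.*

*Proof.* (1) Completing the square and using the mean value property of $Z$ gives

$$
\mathbb E\big[Z(w+\epsilon)e^{-t|w+\epsilon|^2}\big]=(1+2t)^{-k-d/2}Z(w)\,e^{-t|w|^2/(1+2t)}.
$$

Integrate against $t^{(k-3)/2}dt/\Gamma(\frac{k-1}2)$ and substitute $s=2t/(1+2t)$. This yields

$$
B_k(R)=\frac{2^{-(k-1)/2}}{\Gamma(\frac{k-1}2)}\int_0^1s^{(k-3)/2}(1-s)^{(k+d-1)/2}e^{-sR^2/2}\,ds .
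$$

The substitution $\xi=sR^2$ identifies this with $R^{1-k}M_k(R)$.

(2) The maximizer in $\mathcal I_k$ satisfies $\sinh\theta=2k/R^2$. Put $A_1=(e^\theta+1)/2$ and $A_2=e^\theta/A_1$. Direct calculation gives

$$
1+\frac{A_2k}{R^2}=A_1,\qquad1-\frac k{A_1R^2}=\frac1{A_2},\qquad k(A_2-1)=k\Big(1-\frac1{A_1}\Big)=\frac{R^2}2(\cosh\theta-1).
$$

Lower the exponent in $M_k$ to $k/2$ and use $(1-s)_+\le A_2^{-1}e^{A_2(1-s)-1}$. The Laplace transform of $\chi^2_{k-1}$ then gives

$$
M_k^2\le A_2^{-k}e^{k(A_2-1)}A_1^{-(k-1)}=A_1e^{-\mathcal I_k}.
$$

Finally, $A_1\le1+\sinh\theta=1+2k/R^2$.

(3) Bounded $k$ is covered by positivity and continuity. For large $k$, restrict the expectation to $\chi^2_{k-1}\in[k/A_1-1,\,k/A_1]$. There the integrand is at least $cA_2^{-k/2}$. By Stirling's formula the density is at least $ck^{-1/2}A_1^{-k/2}e^{k(1-1/A_1)/2}$. The product of these bounds is $ck^{-1/2}e^{-\mathcal I_k/2}$. ∎

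## B Proofs of Section 4.1

*Proof of Lemma 4.2.* Let $G(w)=\frac1n\sum_ih_i\phi(w^\top x_i)$, so that $g_h(w)=\mathbb E\,G(w+\epsilon)$. Since $G$ is positively homogeneous, it has an expansion

$$
G(w)=\sum_{k\ge0}|w|^{1-k}Z_k(w),
$$

where $Z_k$ is a homogeneous harmonic polynomial of degree $k$. Let $\zeta_k$ be the $L^2$ norm of $Z_k$ for the uniform probability on the sphere. As $|G|\le\|h\|$ on the sphere, $\zeta_k\le\|h\|$.

The expansion converges in $L^2$ of the sphere, so its Gaussian convolution can be taken and differentiated term by term. Thus $g_h=\sum_kg^{(k)}$, where

$$
g^{(0)}=Z_0\,\mathbb E|w+\epsilon|,\qquad g^{(1)}=Z_1,\qquad g^{(k)}=Z_k(w)B_k(|w|)\quad(k\ge2).
$$

**The kernel controls each coefficient.** For $k\ge2$ let $R_k^2=2k/\sinh J$, so that $\mathcal I_k(R_k)=Jk-bR_k^2$. An initial weight has $\mathbb P(|w|\ge R_k)\ge e^{-bR_k^2}$, because $d\ge2$. Lemma A.2(3) and the monotonicity of $M_k$ give

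$$
\mathbb E\,g^{(k)}(w)^2=\zeta_k^2\,\mathbb E\big[|w|^2M_k(|w|)^2\big]\ge ce^{-Jk}\zeta_k^2 .
$$

For $k=0,1$ the variance of $g^{(k)}(w)$ is a positive constant times $\zeta_k^2$. The terms are uncorrelated, and those with $k\ge1$ are centred. The Gaussian Poincaré inequality therefore gives

$$
c\sum_ke^{-Jk}\zeta_k^2\le\operatorname{Var}g_h(w)\le\frac1{2b}\langle h,Kh\rangle .
$$

Together with $\zeta_k\le\|h\|$, this shows

$$
\zeta_k^2\le C\min(e^{Jk},1/\gamma)\,\|h\|_\gamma^2. \tag{4}
$$

**Summing the frequencies.** The standard estimates for spherical harmonics give $|\nabla^jZ_k(w)|\le Ck^C\zeta_k|w|^{k-j}$ for $j\le 2\le k$. The mixture representation gives $|\nabla^jB_k(|w|)|\le C(1+|w|)^jB_k(|w|)$. It also gives $B_k(R)\le\sqrt e\,B_k(1)$ for $R\le1$. With $\bar R=\max(1,|w|)$ we obtain

$$
|\nabla^jg^{(k)}(w)|\le Ck^C\bar R^3M_k(\bar R)\,\zeta_k\lesssim k^Ce^{-Jpk/2}\kappa^{-u(w)q(p)/2}\,\zeta_k .
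$$

The last step is Lemma A.2(2), with the trial value $\theta=Jp$ in $\mathcal I_k$.

Insert (4) and split the sum at $k_0=\log(1/\gamma)/J$. The factor $e^{-Jpk/2}\min(e^{Jk},1/\gamma)^{1/2}$ is at most $\gamma^{(p-1)/2}$ for $k\le k_0$. Beyond $k_0$ it decays with ratio at most $e^{-Jp_0/2}$. So the sum over $k\ge2$ obeys the claimed bound. The terms $k=0,1$ are at most $C\bar R\|h\|_\gamma$, which obeys it too. ∎

*Proof of Lemma 4.3.* The first two bounds in part 1 follow from (3). By independence of the signs,

$$
\mathbb E\|f_0\|_{\kappa,*}^2=\mathbb E_w\sup_h\frac{g_h(w)^2}{\|h\|_\kappa^2}.
$$

Up to level $2$, Lemma 4.2 with $p=1$ shows that the supremum is $\lesssim\kappa^{-u(w)}$. This contributes $\lesssim1$ by (3). Above level $2$ the supremum is at most $(1+|w|)^2/\kappa$, which contributes $\lesssim\kappa$. This proves part 1.

**At initialization.** Let $\Psi_w$ be the matrix of the quadratic form $h\mapsto|\nabla g_h(w)|^2$ in an orthonormal basis for $\|\cdot\|_\kappa$. It has rank at most $d$, and its operator norm $\Lambda(w)$ is at most $1/\kappa$. Up to level $2$, Lemma 4.2 with $p=1$ and with $p=p_*$ gives

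$$
\Lambda(w)\lesssim\min\big(\kappa^{-u(w)},\ \kappa^{p_*-1-u(w)q_*}\big).
$$

By (3), the sampling error satisfies

$$
\mathbb E\Big|\frac1m\sum_{r\in I}\Psi_{\mu_r(0)}-\mathbb E[\Psi_w;\,u(w)\le u]\Big|^2\le\frac dm\,\mathbb E[\Lambda^2;\,u(w)\le u]\lesssim\frac1{m\kappa}.
$$

Again by (3), the truncation error is at most

$$
\mathbb E[\Lambda;\,u(w)>u]\lesssim\kappa^{p_*-1+u(1-q_*)}+\kappa .
$$

Both errors are bounded by positive powers of $\kappa$, because $a>1$ and $u$ is admissible. This proves part 2 for $\Delta=0$.

**During training.** A move of length at most $1/L$ from a point of level at most $2$ changes $e^{b|w|^2}$ by a bounded factor. Lemma 4.2 with $j=2$ and $p=1$ therefore gives

$$
\big|\big(D_I(\mu)-D_I(\mu(0))\big)^*h\big|^2\lesssim\frac{\Delta^2}m\sum_{r\in I}\kappa^{-u(\mu_r(0))}\|h\|_\kappa^2\lesssim\Delta^2\|h\|_\kappa^2 .
$$

The same holds for $\mu'$. Since $|D_I(\mu(0))^*h|\le2\|h\|_\kappa$, part 2 follows. ∎

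*Proof of Lemma 4.4.* Put $a_u=2-p_*+uq_*$, so that $a>a_u>1$. Let $\Delta=\kappa^{(a-a_u)/4}$ and $I=I(u)$. Consider times up to the first one at which a neuron of $I$ has moved by $\Delta$.

On this interval Lemma 4.3 gives $\|z\|_\kappa^2\le2(|D_I^*z|^2+\kappa\|z\|^2)$. The flow equation reads $D_I^*z=\dot\mu_I+\kappa\delta_I+\nabla_IV$. Hence, by Lemma A.1,

$$
\|z_t\|_\kappa\lesssim|\dot\mu(t)|+\sqrt\kappa. \tag{5}
$$

By Cauchy–Schwarz, $\int_0^te^{-\kappa(t-s)}\|z_s\|_\kappa\,ds\lesssim\kappa^{-1/2}$. Apply Lemma 4.2 with $p=p_*$ and $\gamma=\kappa$ inside (2). For $r\in I$ this gives

$$
|\delta_r(t)|\lesssim m^{-1/2}\,\kappa^{(p_*-1-uq_*)/2}\,\kappa^{-1/2}+\frac1{m\kappa}\lesssim\kappa^{(a-a_u)/2}.
$$

This is $o(\Delta)$, so the displacement $\Delta$ is never reached. ∎

*Proof of Theorem 4.1.* Choose $u\in(1,2)$ with $a>\beta+(u-1)q_*$, and let $I=I(u)$. By Lemma 4.4, the neurons in $I$ move by at most $\kappa^c$. All quantities below are evaluated at $t=\infty$.

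**Training inputs.** Let $f^{\rm out}$ be the change of output caused by the neurons outside $I$. At every unit input,

$$
|f^{\rm out}(x)|\le\sqrt{(m-|I|)/m}\;|\delta|\lesssim\kappa^{(u-1)/2}.
$$

Let $\bar D_I$ be the average of $D_I$ along the segment from $\mu(0)$ to $\mu(\infty)$. Then $f_\infty=f_0+\bar D_I\delta_I+f^{\rm out}$. Stationarity gives $\kappa\delta_I=D_I^*z-\nabla_IV$. Since $(K+\kappa)f_{\rm krr}=Ky$,

$$
(K+\kappa)(f_\infty-f_{\rm krr})=\kappa f_\infty-Kz=(\bar D_ID_I^*-K)z-\bar D_I\nabla_IV+\kappa f_0+\kappa f^{\rm out}.
$$

By (5), $\|z\|_\kappa\lesssim\sqrt\kappa$. By Lemma 4.3, the four terms on the right have $\|\cdot\|_{\kappa,*}$ norms $\lesssim\kappa^{1/2+c}$, $m^{-1/2}$, $\kappa$ and $\kappa^{u/2}$ respectively. Hence

$$
\sqrt\kappa\,\|f_\infty-f_{\rm krr}\|\le\|f_\infty-f_{\rm krr}\|_\kappa\le\kappa^{1/2+c}.
$$

**Fresh inputs.** We approximate the difference by a polynomial of low degree. The functions $\psi$ and $\Phi$ are entire and bounded by $Ce^{|s|^2}$ on $\mathbb C$. By Cauchy's estimate, their Taylor polynomials of some degree $O(L)$ have error at most $\kappa^2$ on $|s|\le C\sqrt L$. The same holds on $[-1,1]$ for $\bar\Theta$ as a function of $x^\top x'$, which is analytic in the disc of radius $1/\rho>1$.

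We substitute these polynomials in three places.

- In $f_{\rm krr}(x)=\frac1n\sum_i\alpha_i\bar\Theta(x,x_i)$ we have $\|\alpha\|\le C/\kappa$, so the error is at most $C\kappa$.
- The change of output caused by $I$ is $m^{-1/2}\sum_{r\in I}v_r\,\delta_r^\top x\int_0^1\Phi((\mu_r(0)+s\delta_r)^\top x)\,ds$. The error is at most $\kappa^2|\delta|$.
- In $f_0$ we substitute for the neurons in $I$ and drop the others. By independence of the signs, the error has second moment $\lesssim\kappa$ at each $x$.

So, with high probability, $f_\infty-f_{\rm krr}$ equals a polynomial $\Pi$ of degree $O(L)$ plus a remainder of norm at most $\kappa^c$. This holds both in $L^2(P)$ and on the sample. In particular, $\|\Pi\|\le\kappa^{c_1}$ for some $c_1>0$.

At most a fraction $\kappa^{c_1}$ of the sample then lies in $\{|\Pi|>\kappa^{c_1/2}\}$. Sets of this form have VC dimension $O(L^d)$. By the Vapnik–Chervonenkis inequality, with high probability their empirical and true probabilities differ uniformly by $\lesssim n^{-1/2}$. Markov's inequality for the remainder completes the proof. ∎

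## C Proofs of Section 4.2

On $S_{n,\eta}$ only the first two coordinates of each weight affect the output or move. We therefore take $d=2$ and write $w=R(\cos\alpha,\sin\alpha)$. Define

$$
F(R)=\frac{M_\ell(R)}{\pi(\ell^2-1)},\qquad g_*(w)=RF(R)\cos(\ell\alpha),\qquad F_*=\frac1{2\pi\ell^2},
$$

$$
H(u)=\max_{p\ge0}\{(1+\eta)p-uq(p)\}.
$$

The maximizer $p(u)$ is positive and decreasing in $u$. The function $H$ is smooth and strictly decreasing on $(0,\infty)$, and it tends to $0$ at infinity.

**Lemma C.1 (The force of the labels).**

1. *Everywhere, $|\nabla g_y-\nabla g_*|\le C\ell/n$.*
2. *We have $F\le(RF)'\le\ell F$, and hence $F\le|\nabla g_*|\le\ell F$. For $R\ge\ell$ we have $F(R)\ge F_*$.*
3. *For levels in a fixed compact subset of $(0,\infty)$, $\kappa^{H(u(w))}\lesssim F(|w|)^2\lesssim\kappa^{H(u(w))}$.*
4. *We have $\|f_{\rm krr}\|^2\lesssim\kappa^\eta$. In the situation of Lemma 4.3(2), $|D_I(\mu)^*y|^2\lesssim\kappa^{1+\eta}$.*

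*Proof.* (1) Let $x_\vartheta=(\cos\vartheta,\sin\vartheta)$. Since $\ell\equiv2\pmod4$,

$$
\frac1{2\pi}\int_0^{2\pi}\cos(\ell\vartheta)\,\phi(w^\top x_\vartheta)\,d\vartheta=\frac{R\cos(\ell\alpha)}{\pi(\ell^2-1)}.
$$

By Lemma A.2(1), the same integral with $\psi$ in place of $\phi$ equals $g_*$. Thus $\nabla g_y$ is a Riemann sum for $\nabla g_*$. The integrand $\cos(\ell\vartheta)\Phi(w^\top x_\vartheta)x_\vartheta$ has total variation at most $C\ell$, uniformly in $w$.

(2) The function $F$ increases and $R^{1-\ell}F$ decreases, which gives the bounds on $(RF)'$. The radial and tangential components of $\nabla g_*$ are $(RF)'\cos\ell\alpha$ and $-\ell F\sin\ell\alpha$. Bernoulli's inequality gives $M_\ell(R)\ge1-(\ell^2-1)/(2R^2)$, which is at least $1/2$ for $R\ge\ell$.

(3) Substituting $\theta=Jp$ shows that $\mathcal I_\ell(|w|)=LH(u(w))+O(1)$. Now apply Lemma A.2.

(4) Use parts 1 and 2, and Lemma A.2(2) with the trial value $\theta=J$. For $R\le1$ use the monotonicity of $F$. This gives $|\nabla g_y(w)|^2\lesssim\kappa^{1+\eta-u(w)}$.

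Summing over $I$ with Lemma 4.3(1) proves the second claim. Integrating with (3), and using $|\nabla g_y|\le1$ above level $2$, gives $\langle y,Ky\rangle\lesssim\kappa^{1+\eta}$. Finally, $\|K(K+\kappa)^{-1}y\|^2\le\langle y,Ky\rangle/\kappa$. ∎

*Proof of Theorem 4.5.* The bound on $f_{\rm krr}$ is Lemma C.1(4). It remains to bound $f_\infty$ from below.

**Parameters.** Write $a=\beta-\varepsilon$ and $\bar u=1-2\varepsilon/q_*$. Take $\varepsilon_0$ so small that, whenever $\varepsilon<\varepsilon_0$, we have $a>1$, the level $\bar u$ is admissible, and $\bar u>a/2$. By Lemma 4.4, the neurons in $I(\bar u)$ move by at most $\kappa^c$ for all time.

Next put

$$
u_0=1-2\eta,\qquad u_1=1-\eta,\qquad\tau=\frac a2+\frac{H(u_0)+H(u_1)}4,
$$

so that

$$
a+H(u_1)<2\tau<a+H(u_0). \tag{6}
$$

As $\eta\to0$, both $H(u_0)$ and $H(u_1)$ tend to $2-\beta$, while $p(u_0)\to p_*$ and $\tau\to1-\varepsilon/2$. Fix $\eta$ so small that $u_0$ is admissible and

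$$
H(u_0)<1,\qquad a+H(u_0)<2,\qquad\tfrac12<\tau<u_0,\qquad(1-p(u_0))(1-\tau)>3\eta. \tag{7}
$$

Choose $U>1$ with $H(U)<u_0-\tau$. Define

$$
T_0=\kappa^{-1/2},\qquad T=\kappa^{-\tau},\qquad T'=\kappa^{-1+\eta/2},\qquad\gamma=1/T .
$$

Then $T_0\ll T\ll T'$. We work on the events of Lemma A.1, of Lemma 4.3 for $u_0$ and $\bar u$, and of Lemma 4.4 for $\bar u$.

**Step 1: the output is small between $T_0$ and $T$.** Let $\Delta=\kappa^{c_0}$, where

$$
0<2c_0<\min\big(a-1,\ a+H(u_0)-2\tau\big).
$$

Let $[0,t_1]\subseteq[0,T]$ be the longest interval on which all neurons of $I(u_0)$ stay within $\Delta$ of their initial positions.

The other neurons contribute an operator of norm $\lesssim\kappa^{u_0}=\gamma\kappa^{u_0-\tau}$ to $DD^*$. Since $\gamma\ge\kappa$, Lemma 4.3 gives, on this interval,

$$
\|(DD^*-K)h\|_{\gamma,*}\le\kappa^c\|h\|_\gamma\qquad\text{for all }h.
$$

In particular $\|D\omega\|_{\gamma,*}\le2|\omega|$ for every $\omega$.

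The output obeys $\dot f=-DD^*f+D\omega$ with $\omega=D^*y-\kappa\delta-\nabla V$. Lemmas C.1(4), 4.3(1) and A.1 give $|\omega|^2\lesssim\kappa^{u_0}$.

For $t\le T$ we have $\sup_{s\in[0,1]}(s+\gamma)e^{-st}\le C/(1+t)$. Duhamel's formula for the semigroup $e^{-Kt}$ therefore yields

$$
\|f_t\|_\gamma\le\frac{C\|f_0\|_{\gamma,*}}{1+t}+C\int_0^t\frac{\kappa^c\|f_s\|_\gamma+|\omega_s|}{1+t-s}\,ds .
$$

The function $\varphi(t)=(1+t)^{-1}+\kappa^{u_0/2}$ satisfies $\int_0^t\varphi(s)(1+t-s)^{-1}ds\le CL\varphi(t)$. Hence $A=\sup_{t\le t_1}\|f_t\|_\gamma/\varphi(t)$ satisfies $A\le L^C+CL\kappa^cA$, and so $A\lesssim1$. We conclude that

$$
\|f_t\|_\gamma^2\lesssim\kappa^{u_0}\quad\text{and}\quad\|f_t\|^2\lesssim\kappa^{u_0-\tau}\qquad(T_0\le t\le t_1). \tag{8}
$$

Let $u\in[u_0,U]$ and $u(w)\le u+1/L$. Lemma 4.2 with $p=p(u)$ gives, at these times,

$$
|\nabla g_{f_t}(w)|^2\lesssim\kappa^{\tau(p-1)-uq(p)+u_0}=\kappa^{H(u)+(1-p)(1-\tau)-\eta p-2\eta}\le\kappa^{H(u)+c}. \tag{9}
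$$

The last inequality uses (7) and $p\le p(u_0)<1$.

By (9) at $u=u_0$ and Lemma C.1, every neuron of $I(u_0)$ has $|\nabla g_z(\mu_r)|\lesssim\kappa^{H(u_0)/2}$ on $[T_0,t_1]$. Then (2) gives

$$
|\delta_r(t_1)|\lesssim\frac{T_0}{\sqrt m}+\frac{T\kappa^{H(u_0)/2}}{\sqrt m}+\frac1{m\kappa}.
$$

This is $o(\Delta)$ by the choice of $c_0$. Thus $t_1=T$, and (8) and (9) hold on all of $[T_0,T]$.

**Step 2: tail neurons escape by time $T$.** Call a neuron a *seed* if $v_r=1$, its initial level lies in $[u_1,1]$, and its initial angle has $|\ell\alpha|\le\pi/6$. Each neuron is a seed independently, with probability at least $c\kappa^{u_1}/\ell$. Since $a>u_1$, with high probability there are at least $cm\kappa^{u_1}/\ell$ seeds.

For any neuron write $\sqrt m\,\dot\mu_r=v_r\nabla g_*(\mu_r)+E_r$, where

$$
|E_r|\le|\nabla g_{f_t}(\mu_r)|+\sqrt m\,\kappa|\delta_r|+C\ell/n+C/\sqrt m. \tag{10}
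$$

We claim that on $[T_0,T]$, a seed whose current level is at least $u_0$ satisfies $|E_r|\le F(|\mu_r|)/4$. The last two terms of (10) are $O(\sqrt\kappa)$. This is $o(F)$ because $H(u_0)<1$. For the first two terms there are two cases.

- *The level is at most $U$.* The first term is $o(F)$ by (9). Here $|\delta_r|\lesssim1$, so the second is $\lesssim\kappa^{1-a/2}$. This is $o(F)$ because $a+H(u_0)<2$.
- *The level exceeds $U$.* By (8) and Lemma A.1, the two terms are $\lesssim\kappa^{(u_0-\tau)/2}$ and $\lesssim\kappa^{1-\tau}$. Both are $o(F)$, because $\kappa^{H(U)/2}\lesssim F$.

This proves the claim.

At time $T_0$ a seed has moved by at most $\kappa^c$. It is therefore inside the sector $|\ell\alpha|<\pi/3$, at level at least $u_1-1/L$. In the closed sector, the radial component of $\nabla g_*$ is at least $F/2$. On its two sides, the tangential component points inward and has size at least $F$.

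So, as long as $|E_r|\le F/4$, the seed stays in the sector and its radius satisfies

$$
\sqrt m\,\dot R\ge F(R)/4. \tag{11}
$$

The radius increases, so the claim continues to apply up to time $T$. By Lemma C.1(3), the radius gains at least $L^{-C}T\kappa^{(a+H(u_1))/2}$. By (6), this exceeds a positive power of $n$. Hence every seed has $R\ge\ell$ at time $T$.

**Step 3: the objective drops.** For $t\ge T$ let

$$
\mathcal W(t)=\mathcal B(\mu(T))-\mathcal B(\mu(t))=\int_T^t|\dot\mu|^2ds .
$$

By (8) and Lemma A.1, the quantities $\|f_T\|$, $\kappa|\delta(T)|^2$ and $\sup_t|V-V_0|$ are all at most $\kappa^c$. Expanding $\|y-f_t\|^2$ gives

$$
\mathcal W(t)+\tfrac12\|f_t\|^2\le\langle y,f_t\rangle+\kappa^c\qquad(T\le t\le\infty). \tag{12}
$$

Suppose for contradiction that $\mathcal W(\infty)\le F_*^2/256$. Let $[T,t_2]\subseteq[T,T']$ be the longest interval on which $\|f_t\|\le F_*/8$. We first show that $t_2=T'$.

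On this interval $\sqrt m\,\kappa|\delta_r|\lesssim\kappa T'=\kappa^{\eta/2}$ for every $r$. So (10) gives $|E_r|\le F/4$ for every neuron with $|\mu_r|\ge\ell$. For such a neuron,

$$
\sqrt m\,|\dot\mu_r|\ge\tfrac34|\nabla g_*(\mu_r)|\ge\tfrac12|\nabla g_y(\mu_r)|,\qquad\text{so}\qquad\frac d{dt}\,\frac{v_r\,g_y(\mu_r)}{\sqrt m}\le2|\dot\mu_r|^2. \tag{13}
$$

We now bound the increase of $\langle y,f_t\rangle=m^{-1/2}\sum_rv_rg_y(\mu_r(t))$ over $[T,t]$, for $t\le t_2$.

- *Neurons in $I(\bar u)$.* Integrate along the segment from $\mu(T)$ to $\mu(t)$. By Lemmas C.1(4) and A.1, these neurons contribute $\lesssim\kappa^{(1+\eta)/2}\kappa^{-1/2}=\kappa^{\eta/2}$.
- *The other neurons.* Apply (13) before a neuron's first visit to the disc $\{R\le\ell\}$ and after its last visit, or throughout if it never visits. Between those two visits the net change of $g_y$ is at most $2\ell$, since $g_y$ is 1-Lipschitz. These neurons therefore contribute at most $2\mathcal W(t)+2\ell\,(m-|I(\bar u)|)/\sqrt m$. The second term is $\lesssim\kappa^{\bar u-a/2}$.

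Thus $\langle y,f_t\rangle\le2\mathcal W(t)+\kappa^c$. Inserting this in (12) gives

$$
\|f_t\|^2\le2\mathcal W(t)+\kappa^c\le F_*^2/128+\kappa^c<(F_*/8)^2 .
$$

Hence $t_2=T'$.

It follows that on all of $[T,T']$ the seeds remain in the sector, keep $R\ge\ell$, and obey (11). Therefore

$$
\mathcal W(T')\ge\frac{cm\kappa^{u_1}}{\ell}\cdot\frac{F_*^2}{16m}\,(T'-T)\ge c\,\ell^{-5}\kappa^{-\eta/2}\longrightarrow\infty,
$$

which is a contradiction.

So $\mathcal W(\infty)>F_*^2/256$. Since $\|y\|\le1$, inequality (12) gives

$$
\|f_\infty\|\ge\langle y,f_\infty\rangle\ge F_*^2/256-\kappa^c\ge c/\log^4n .
$$

∎

## D Proofs of Section 4.3

*Proof of Theorem 4.6.* (1) Let $\mu=\mu(\infty)$, with residual $z$. Convexity of the square gives

$$
\tfrac12\|y-f(\mu')\|^2\ge\tfrac12\|z\|^2-\langle z,f(\mu')-f(\mu)\rangle .
$$

The Hessian of $\mu'\mapsto\langle z,f(\mu')\rangle$ is block diagonal, with operator norm at most $\|z\|/\sqrt m$. Since $\nabla\mathcal B(\mu)=0$,

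$$
\mathcal B(\mu')-\mathcal B(\mu)\ge\tfrac12\Big(\kappa-\frac{\|z\|}{\sqrt m}-\frac Cm\Big)|\mu'-\mu|^2 .
$$

The bracket is positive when $a>2$.

(2) Theorem 4.1 and Lemma C.1(4) give $\|f_\infty\|\le\kappa^c$. Since $\|y\|^2=1/2$, Lemma A.1 gives $\mathcal B(\mu(\infty))\ge V_0+1/4-o(1)$. We construct a better point in two moves.

**Cancelling the initial output.** Take $I=I(1)$ and $h=(K+\kappa)^{-1}f_0$, so that $\|h\|_\kappa\lesssim1$. With $D_I$ evaluated at initialization, move the means by $\delta^\circ=-D_I^*h$. By Lemma 4.3, $|\delta^\circ|\lesssim1$, and

$$
f_0+D_I\delta^\circ=\kappa h+(K-D_ID_I^*)h
$$

has norm at most $\kappa^c$. The Taylor remainder is at most $|\delta^\circ|^2/\sqrt m$. So the new output has norm at most $\kappa^c$.

**Fitting the labels.** Let $N=\lceil\sqrt m/(\ell F(\ell))\rceil\lesssim\sqrt m$. We relocate the first $N$ neurons. Before relocation their joint output has norm $\lesssim\sqrt{N/m}$ with high probability, by independence of the signs and $|\delta^\circ|\lesssim1$.

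Place neuron $r\le N$ at radius $\ell$ and at an independent angle with density $(1+v_r\cos\ell\alpha)/(2\pi)$. Averaging over its sign and angle gives

$$
\mathbb E\big[v_r\psi(\mu_r^\top x_\vartheta)\big]=\ell F(\ell)\cos(\ell\vartheta).
$$

The joint output of the relocated neurons therefore has mean $(1+O(m^{-1/2}))y$ and mean squared fluctuation $\lesssim N/m$. So with high probability over the initialization, some choice of angles gives $\|f-y\|\le\kappa^c$.

At this point the penalty is $\lesssim\kappa N\lesssim\kappa^{1-a/2}$. The term $V$ has changed by at most $N/m+C|\delta^\circ|/\sqrt m$. Hence $\min\mathcal B\le V_0+\kappa^c$. The gap is at least $1/4-o(1)$, which is $\sigma_0^2/4-o(1)$ in the original units.

Finally, any global minimizer has $\kappa|\delta|^2\le C$. It therefore has $V\ge V_0-C/\sqrt{m\kappa}$, and so $\|z\|\le\kappa^c$. ∎

*Proof of Corollary 4.7.* The bound on $f_\infty$ follows from Theorem 4.1 and Lemma C.1(4). As a function of the angle $\vartheta$ between two inputs,

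$$
\Theta^\infty=\cos\vartheta\,\Big(\frac14+\frac2{\pi^2}\sum_{k\text{ odd}}\frac{\cos k\vartheta}{k^2}\Big).
$$

All its cosine coefficients are nonnegative, and that of $\cos\ell\vartheta$ is at least $2/(\pi\ell)^2$. The kernel matrix is circulant, so $y$ is an eigenvector with eigenvalue at least $n/(\pi\ell)^2$. This eigenvalue tends to infinity while the ridge $\lambda/\sigma_0^2$ is fixed, so the regression returns $(1-o(1))y$. ∎
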